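# The Simulation Cost of Pareto Tree Search for Closed-Loop Multi-Objective Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitoring robot often has many objectives and can adapt its later actions to what it observes. We determine the worst-case number of simulator calls needed to plan for $D$ objectives in $[0,1]$ to accuracy $\varepsilon$. The horizon $H\ge2$ and the number of actions $K\ge2$ are fixed, the number of observations is unrestricted, and plans may randomize after the first action. Up to powers of $\ln(1/\varepsilon)$ and $\ln\ln D$, the answer is
$$\varepsilon^{-4}\ln(1+\varepsilon^2D).$$
A tree search with this budget recovers the entire Pareto front. Conversely, essentially the same budget is needed to decide whether one given action is Pareto optimal, or to choose the first action of a max-min plan. For $D\ge\varepsilon^{-2}$, the same rate holds for the non-convex front of deterministic plans.

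## I. INTRODUCTION

Robots that gather information rarely serve a single purpose. A sampling vehicle has to explore, revisit hotspots and save energy. If its map must be accurate everywhere, each site contributes an objective of its own [1]. A weighted sum turns such a task into ordinary planning, but it fixes the trade-off before the possible trade-offs are known.

Chen and Liu [2] proposed Pareto Monte Carlo tree search (Pareto MCTS) to avoid this commitment. They model each node as a multi-objective bandit and bound the selections of a dominated child by order $(\ln n+\ln D)/\Delta^2$, where $n$ counts visits and $\Delta$ is a reward gap. This suggests that Pareto planning costs only a factor $\ln D$ more than scalar planning. However, their optimal set is defined by the limiting average rewards of the search, and these limits are assumed to exist. The cost of finding the actions that begin Pareto optimal *plans* is left open.

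For a robot that fixes its action sequence in advance, the bandit rate $O(\varepsilon^{-2}\ln 2D)$ does hold at a fixed horizon, by Hoeffding's inequality. We show that it fails once the robot may react to one observation. The true price of $D$ objectives is
$$D_\varepsilon=\varepsilon^{-2}\ln(1+\varepsilon^2D).$$
This is of order $D$ for $D\le\varepsilon^{-2}$, although every simulation reports all objectives at once. It becomes logarithmic in $D$ only beyond that point.

For fixed $H,K\ge2$ and rewards in $[0,1]^D$, our contributions are the following. The first three allow plans to randomize after the root.

- We give a tree search that recovers the Pareto front and the Pareto optimal root actions with $\tilde O(D_\varepsilon/\varepsilon^2)$ calls. Its failure probability decays exponentially in the number of rounds.
- We prove that recovering the front needs $\Omega(D_\varepsilon/\varepsilon^2)$ calls.
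- We prove that a single binary decision at the root already needs $\tilde\Omega(D_\varepsilon/\varepsilon^2)$ calls. This is the main technical result.
- We recover the non-convex front of deterministic plans with $\tilde O(\varepsilon^{-4}\ln 2D)$ calls, which is optimal up to logarithms for $D\ge\varepsilon^{-2}$.

A tilde hides constants depending on $H,K$ and powers of $\ln(D_\varepsilon/\varepsilon)$. It never hides a power of $\ln D$. All bounds count simulator calls, not computation.

## II. RELATED WORK

Multi-objective bandits have been studied for regret [3] and for Pareto set identification [4]. Tree search methods keep a global archive [5], a local Pareto set of children [2], or an estimated front at every node [6], [7]. These works do not determine the minimax simulation cost.

For one objective, sparse sampling [8] has a cost independent of the number of states. Multilevel Monte Carlo [9] brings the cost of fixed-depth nested expectations close to $\varepsilon^{-2}$ [10]–[12]. Our scalar estimator is a version of the one in [12], and we claim no novelty for it.

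The closest multi-objective results concern tabular models with known rewards [13], [14]. Wang [14] shows that serving all linear preferences costs a factor of about $\min\{S,\ln D\}$ more than serving one, with a total at least linear in the number of states $S$. Those bounds do not apply when the number of observations is unrestricted, and our results show that the logarithmic factor does not carry over. Like [14], we sparsify weight vectors by Maurey's sampling argument. We remove its dependence on $S$ with the trajectory trees of [15].

An $\varepsilon^{-4}$ rate is known for finding minimizers in nonsmooth conditional stochastic optimization, with lower bounds for biased gradient oracles [16]. We need hardness of a *value*, under direct simulator access, and values can be much easier to estimate than minimizers [17]. Our instance links together phase retrieval programs of the PhaseMax type [18], [19]. Hiding a bit at the end of a chain is inspired by $k$-fold Forrelation [20], [21]. The analysis uses a Gaussian splitting in the manner of Bauerschmidt and Bodineau [22]. Passing from exact to noisy queries is related to [23].

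## III. PRELIMINARIES

### A. Pareto Optimality

A vector $x$ *dominates* $x'$ if $x\ge x'$ coordinatewise and $x\ne x'$. The Pareto front of a compact set $\mathcal C$ consists of its undominated points. We describe it by the margin $\max_{x\in\mathcal C}\min_i(x_i-q_i)$, the largest amount by which a target $q$ can be exceeded in all objectives at once.

### B. Closed-Loop Multi-Objective Planning

A *planning tree* has depth $H$ and $K\ge2$ actions at each internal node. Action $a$ at node $s$ leads to a random child, drawn from an unknown distribution on a countable set. Nodes are histories of actions and observations. Each leaf $s$ has a reward $r(s)\in[0,1]^D$, so path-dependent rewards such as normalized information gain are allowed.

A *simulator call* names an action and either the root or a node returned earlier. It returns an independent child, together with the full reward vector if the child is a leaf. A node can be recognized when it recurs.

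A *deterministic plan* $\pi$ assigns an action to each internal node and has expected reward $X(\pi)$. Let $\mathcal A_a$ be the set of these vectors over plans with root action $a$. It is compact, being a continuous image of a product of finite sets. Plans that randomize after the root attain $\mathcal C_a=\operatorname{conv}\mathcal A_a$.

**Definition 1 (Margins and Gaps).** For a root action $a$ and $q\in\mathbb R^D$, let
$$m_a(q)=\max_{x\in\mathcal C_a}\min_i(x_i-q_i),\qquad \Delta_a=\min_{x\in\mathcal C_a}\max_b m_b(x).$$
The Pareto optimal action set $\mathcal P^*$ contains $a$ if $\mathcal C_a$ meets the Pareto front of $\bigcup_b\mathcal C_b$. In that case $\Delta_a=0$.

**Problem 1 (Front).** Return functions $\hat m_a$ with $|\hat m_a(q)-m_a(q)|\le\varepsilon$ for all $a$ and $q$.

**Problem 2 (Pareto Actions).** Return $\hat{\mathcal P}$ with $\mathcal P^*\subseteq\hat{\mathcal P}\subseteq\{a:\Delta_a\le\varepsilon\}$.

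**Problem 3 (Max-Min Action).** Return $a$ with $m_a(0)\ge\max_bm_b(0)-\varepsilon$.

The *deterministic versions* replace $\mathcal C_a$ by $\mathcal A_a$ throughout. We write $m_a^{\det}$ for their margins.

## IV. APPROACH

### A. Methodology Overview

For a weight $w$ in the probability simplex, put $V(s,w)=\langle w,r(s)\rangle$ at a leaf. At other nodes put
$$Q(s,a,w)=\mathbb E\,V(s',w),\qquad V(s,w)=\max_aQ(s,a,w),$$
where $s'$ is the random child. At the root, $Q_a(w):=Q(\text{root},a,w)=\max_{x\in\mathcal C_a}\langle w,x\rangle$. The minimax theorem gives
$$m_a(q)=\min_w\,[Q_a(w)-\langle w,q\rangle].\tag{1}$$

The search draws samples without reference to $w$, so the same samples serve every weight. It takes medians over independent rounds to become accurate on a finite set of sparse weights, and then evaluates (1) on that set.

### B. Multilevel Pareto Search

We define a random function $\hat V_l(s,\cdot)$ for each level $l\ge0$, and set $\hat V_{-1}=0$. At a leaf, $\hat V_l=V$. Elsewhere, $\hat V_l(s,w)=\max_a\hat Q_l(s,a,w)$ with
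$$\hat Q_l(s,a,w)=\sum_{j=0}^{l}2^{j-l}\sum_{i=1}^{2^{l-j}}\big[\hat V_j(s_{ji},w)-\hat V_{j-1}(s_{ji},w)\big].\tag{2}$$
The $s_{ji}$ are fresh children of $(s,a)$, and every recursive call uses fresh samples.

Put $\alpha=\varepsilon/8$. Let $\nu\ge0$ be the least integer with $(7K(\nu+1))^H2^{-\nu}\le\alpha^2/4$. Let $W$ be the set of averages of $k=\lceil H\ln K/(2\alpha^2)\rceil$ coordinate vectors, with repetition allowed.

**Algorithm 1.**

1. In each round, draw an independent copy of $\hat Q_\nu(\text{root},a,\cdot)$ for every $a$.
2. When stopped, let $\tilde Q_a(w)$ be the median over the completed rounds, and return $\hat m_a(q)=\min_{w\in W}[\tilde Q_a(w)-\langle w,q\rangle]$.
3. For Problem 2, return every $a$ with $\inf_q[\max_b\hat m_b(q)-\hat m_a(q)]\le\varepsilon/2$. For Problem 3, return a maximizer of $\hat m_a(0)$.

### C. Algorithm Analysis

Here $0<\varepsilon\le1/2$, and implied constants depend only on $H$ and $K$. Both lemmas also hold when some nodes have fewer than $K$ actions.

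**Lemma 1 (One Weight).** *A round makes $O(\varepsilon^{-2}\ln^{2H}(1/\varepsilon))$ calls. For each fixed $a$ and $w$, it estimates $Q_a(w)$ within $\alpha$ with probability at least $3/4$.*

The next lemma says that feasibility of a target is approximately determined by $k$ objectives at a time, however many observations there are.

**Lemma 2 (Sparse Weights).** *For all $a$ and $q$, restricting the minimum in (1) to $W$ increases it by at most $\alpha$.*

**Theorem 1 (Upper Bound).** *After $R$ rounds, Algorithm 1 solves Problems 1–3 with probability at least $1-K|W|e^{-R/8}$. Failure probability $\delta$ is therefore reached with*
$$O\!\left(\frac{D_\varepsilon\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon^2}\,\ln^{2H}\frac1\varepsilon\right)$$
*simulator calls.*

*Proof.* See Appendix A, which also proves both lemmas. ∎

Weights cannot detect the non-convex parts of $\mathcal A_a$. Up to a small error, however, non-convexity arises only from decisions at likely nodes, and these decisions can be enumerated.

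**Theorem 2 (Deterministic Plans).** *The deterministic versions of Problems 1–3 can be solved with probability at least $3/4$ using*
$$O\big(\varepsilon^{-4}\ln(2D)\,\ln^{2H}(1/\varepsilon)\,\ln(\varepsilon^{-1}\ln 3D)\big)$$
*simulator calls.*

*Proof.* See Appendix B. ∎

## V. LOWER BOUNDS

In this section $H,K\ge2$, $D\ge1$ and $0<\varepsilon\le1/100$. A planner may be adaptive and randomized. It makes at most $N$ calls and must succeed with probability at least $3/4$ on every tree. The letters $c,C$ denote positive absolute constants.

Our hard trees are finite and have $H=K=2$. Larger values follow by duplicating actions and adding dummy levels.

### A. Recovering the Front

**Theorem 3.** *Problem 1, in either version, requires $N\ge cD_\varepsilon/\varepsilon^2$.*

*Proof.* See Appendix C. ∎

That proof stores about $D_\varepsilon$ bits in the front, each of which costs about $\varepsilon^{-2}$ calls to read. It says nothing about Problems 2 and 3, whose answers may be a single bit.

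### B. Making One Decision

We now hide one bit so that it determines the max-min value, yet cannot be inferred from any small set of nodes.

Let $L$ be a large integer and $L^8\le n\le2^{L/2}$. Put
$$M=(L+1)nL^7,\qquad B=\lfloor n/L^8\rfloor.$$
An event holds *with high probability* (whp) if its probability tends to one as $L\to\infty$, uniformly in the other parameters. For large $L$ we have $M\le e^L$.

Divide the indices $t\in[M]$ into *links* $0,\dots,L$, each of size $nL^7$. Draw independent vectors $\xi_t,\xi'_t\sim N(0,I_n/n)$. For $v=(v_1,\dots,v_L)\in(\mathbb R^n)^L$, a sign $\sigma$, and $t$ in link $j$, define
$$y_t^\sigma(v)=\langle\xi_t,v_j\rangle+\langle\xi'_t,v_{j+1}\rangle,\qquad v_0=\mathbf 1,\quad v_{L+1}=\sigma\mathbf 1.$$
Draw an independent standard Gaussian $u\in\mathbb R^{nL}$, and set
$$\theta_t=|y_t^\sigma(u)|,\qquad \Phi(v)=\frac1M\sum_t\big(|y_t^+(v)|-\theta_t\big)_+.$$

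If $\sigma=+1$, then $\Phi(u)=0$. In general, each link forces $(v_j,v_{j+1})$ to be nearly parallel to $(u_j,u_{j+1})$. If $\sigma=-1$, this conflicts with the two ends of the chain.

**Lemma 3 (Gap).** *If $\sigma=-1$, then whp $\inf_v\Phi(v)\ge cL^{-3}$.*

**Lemma 4 (Hidden Sign).** *Suppose an algorithm knows all $\xi_t,\xi_t'$ and adaptively reads at most $B$ of the exact values $\theta_t$. Its acceptance probabilities under $\sigma=+1$ and $\sigma=-1$ differ by $o(1)$ as $L\to\infty$, uniformly over algorithms.*

Embedding $\Phi$ in a planning tree gives the main lower bound.

**Theorem 4 (One Decision).** *Each of Problems 2 and 3, in either version, requires*
$$N\ge\frac{c\,D_\varepsilon}{\varepsilon^2\ln^{C}(2+D_\varepsilon)}.$$
*This holds even with two root actions, one of which has a known constant reward.*

*Proof.* See Appendices D–F. ∎

Theorems 1, 3 and 4 show that all three problems have minimax cost $\tilde\Theta(\varepsilon^{-4}\ln(1+\varepsilon^2D))$. If $D\ge\varepsilon^{-2}$, then $\ln 2D\le C\ln(1+\varepsilon^2D)\ln(1/\varepsilon)$, so Theorem 2 extends this conclusion to deterministic plans.

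## VI. CONCLUSION

At a fixed horizon and number of actions, one weighted sum can be optimized with $\tilde O(\varepsilon^{-2})$ simulations. Closed-loop Pareto planning costs a further factor of about $D_\varepsilon$, whether the robot wants the whole front or one max-min action. No node selection rule can avoid this factor in the worst case.

Our hard instances are general planning trees, and structured monitoring models may be easier. Theorem 4 is asymptotic in character, since our proof gives the unoptimized logarithmic exponent $66$. Algorithm 1 scans $\exp(\tilde O(D_\varepsilon))$ weights. We have not determined the rate for deterministic plans when $D<\varepsilon^{-2}$.

## APPENDIX

### A. Proof of Theorem 1

*Proof of Lemma 1.* Fix $w$ and put $\beta=7K(\nu+1)$. We show by induction that, at a node with $h$ steps remaining and for $l\le\nu$, both $\hat Q_l$ and $\hat V_l$ have mean squared error at most $\beta^h2^{-l}$. Leaves have no error.

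The expectation of (2) telescopes to $\mathbb E\hat V_l(s',w)$, so the squared bias is at most $\beta^{h-1}2^{-l}$. For $j\ge1$, a bracket in (2) has second moment at most
$$\beta^{h-1}\big(2^{-j/2}+2^{-(j-1)/2}\big)^2\le6\beta^{h-1}2^{-j}.$$
The last bound also holds for $j=0$, because $0\le V\le1$. The brackets are independent, so the variance is at most $6(\nu+1)\beta^{h-1}2^{-l}$. Maximizing over actions multiplies the mean squared error by at most $K$. This completes the induction, and Markov's inequality gives the stated probability.

The same induction bounds the number of calls by $(3K(\nu+1))^h2^l$. Finally, $\nu=O(\ln(1/\varepsilon))$ and $2^\nu=O(\varepsilon^{-2}\ln^H(1/\varepsilon))$. ∎

*Proof of Lemma 2.* Let $w$ attain (1), and let $\hat w\in W$ be the empirical distribution of $k$ independent draws from $w$.

Independently, draw a *scenario* by sampling one child for every action, recursively from the root. It has at most $K^H$ leaves. Each deterministic plan reaches one of them, and that leaf has the plan's true distribution. Hence
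$$Q_a(\hat w)-Q_a(w)\le\sup_\pi\langle\hat w-w,X(\pi)\rangle\le\mathbb E_{\rm scenario}\max_{\text{leaves }s}\langle\hat w-w,r(s)\rangle.$$

For a fixed scenario, each inner product is centered and sub-Gaussian with variance proxy $1/(4k)$. The expected maximum is therefore at most $\sqrt{H\ln K/(2k)}\le\alpha$. Since $\mathbb E\langle\hat w,q\rangle=\langle w,q\rangle$, some value of $\hat w$ proves the claim. ∎

*Proof of the theorem.* By Hoeffding's inequality and a union bound, all medians on $W$ have error at most $\alpha$, except with probability $K|W|e^{-R/8}$. Lemma 2 then gives $-\alpha\le\hat m_a-m_a\le2\alpha$. We use only the weaker bounds
$$-\alpha\le\hat m_a-m_a\le3\alpha,\tag{3}$$
which solve Problems 1 and 3.

For Problem 2, we claim that
$$\Delta_a=\inf_q\,[\max_bm_b(q)-m_a(q)].$$
The inequality "$\ge$" holds because $m_a\ge0$ on $\mathcal C_a$. Conversely, for any $q$, some $x\in\mathcal C_a$ satisfies $x\ge q+m_a(q)\mathbf 1$, and then $m_b(x)\le m_b(q)-m_a(q)$ for all $b$. By (3), step 3 estimates $\Delta_a$ within $4\alpha=\varepsilon/2$, as required. This deduction from (3) does not use convexity.

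It remains to count weights. If $D\le\varepsilon^{-2}$, use $|W|\le(k+1)^D$ and $D\ln2\le D_\varepsilon$. Otherwise use $|W|\le(e(1+D/k))^k$ and $k\ge\varepsilon^{-2}$. In both cases $\ln|W|=O(D_\varepsilon\ln(1/\varepsilon))$. ∎

### B. Proof of Theorem 2

Let the *mass* $p(s)$ of a node be the product of the transition probabilities on its path. Put $p_0=\alpha^2/\ln 2D$. At most $HK^H/p_0$ internal nodes have mass at least $p_0$.

Simulate each of the $K^H$ action sequences $\lceil p_0^{-1}\ln(8HK^H/p_0)\rceil$ times, and let $\mathcal T$ be the set of internal nodes seen. With probability at least $7/8$, it contains every internal node of mass at least $p_0$. Condition on such a set $\mathcal T$.

For $f:\mathcal T\to[K]$, consider the tree that permits only action $f(s)$ at each $s\in\mathcal T$. Let $m_f$ be its margin for randomized plans. A round of Algorithm 1 contains a round for each such tree, obtained by discarding forbidden actions. Thus $R=O(|\mathcal T|+\ln|W|)$ rounds give estimates with $-\alpha\le\hat m_f-m_f\le2\alpha$ for all $f$, with probability at least $7/8$.

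We claim that
$$m_a^{\det}\le\max_{f(\text{root})=a}m_f\le m_a^{\det}+\alpha.$$
The first inequality holds because each deterministic plan agrees with some $f$.

For the second, take a mixture of deterministic plans that agree with $f$. Consider the first nodes outside $\mathcal T$ reached by following $f$. Their masses sum to one, and each internal one has mass below $p_0$. At each internal one, independently draw a plan from the mixture and follow it from there on.

This produces a random deterministic plan whose reward vector has the same expectation as the mixture. By Hoeffding's inequality, a given coordinate falls more than $\alpha$ below its expectation with probability at most $e^{-2\alpha^2/p_0}=(2D)^{-2}$. Some outcome therefore loses at most $\alpha$ in every coordinate, proving the claim.

It follows that $\max_{f(\text{root})=a}\hat m_f$ satisfies (3) for $m_a^{\det}$. The cost follows from Lemma 1, $|\mathcal T|=O(p_0^{-1}\ln(1/p_0))$ and $|W|\le D^k$. ∎

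### C. Proof of Theorem 3

We first record two tools that are also needed later.

*Uniform deviations.* Let $Z_1,\dots,Z_m$ be i.i.d. vectors, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Symmetrization and contraction [24] give, for either sign,
$$\mathbb E\sup_{\|x\|\le1}\pm\Big(\frac1m\sum_i\psi(\langle x,Z_i\rangle)-\mathbb E\psi(\langle x,Z_1\rangle)\Big)\le2\sqrt{\mathbb E\|Z_1\|^2/m}.\tag{4}$$

*Threshold tests.* Let root action 2 pay the constant vector $(z+5\varepsilon)\mathbf 1$. Call a tree *low* if $m_1(0)\le z$, and *high* if $m_1^{\det}(0)\ge z+10\varepsilon$.

In a low tree, action 2 is Pareto optimal and is the only answer to Problem 3. In a high tree, $\Delta_2\ge5\varepsilon$ and action 1 is the only answer. So solving any of our problems, in either version, distinguishes low from high.

For example, let every plan beginning with action 1 yield $D$ independent fair bits. Alternatively, lower the mean of one uniformly chosen bit to $z=1/2-10\varepsilon$. For $N$ samples, the $\chi^2$ divergence of this mixture from the fair law is $((1+400\varepsilon^2)^N-1)/D$. Success requires total variation at least $1/2$, hence $\chi^2\ge1$. All three problems therefore require
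$$N\ge\frac{\ln(1+D)}{400\varepsilon^2}\ge\frac{D_\varepsilon}{800\,\varepsilon^2\min\{D,\varepsilon^{-2}\}}.\tag{5}$$

*The construction.* Put $\gamma=100\varepsilon$ and $J=\lfloor\min\{D/200,1/(4\gamma^2)\}\rfloor$. If $J=0$, then (5) suffices. Otherwise put $\ell=\lfloor\log_2(D/(100J))\rfloor$. Since $D/(100J)\ge\max\{2,1+\varepsilon^2D\}$, we have $J\ell\ge cD_\varepsilon$.

A uniform sign vector $e\in\{\pm1\}^J$ satisfies Khintchine's inequality $\mathbb E|\langle x,e\rangle|\ge\|x\|/\sqrt2$. By (4), there are sign vectors $e_1,\dots,e_{100J}$ with
$$\operatorname{avg}_b|\langle x,e_b\rangle|\ge\|x\|/2\quad\text{for all }x.$$
The left side is the support function of $\{\operatorname{avg}_bc_be_b:|c_b|\le1\}$. This set thus contains the ball of radius $1/2$, and hence $[-\gamma,\gamma]^J$. (This is a Kashin representation.)

Index objectives by $(b,z)\in[100J]\times\{\pm1\}^\ell$, repeating one to reach $D$. Root action 1 leads to a uniform node $(i,j)\in[J]\times[\ell]$. There, action $o=\pm1$ pays
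$$\tfrac12+\tfrac14\,o\,(e_{b,i}z_j-\zeta)$$
in objective $(b,z)$. Here $\zeta$ is a fresh sign with mean $\gamma\theta_{ij}$, and $\theta\in\{\pm1\}^{J\times\ell}$ is unknown.

For $v\in\{\pm1\}^{J\times\ell}$, write column $j$ of $\gamma v$ as $\operatorname{avg}_bc_{bj}e_b$. Define the weight $w_v$ by drawing $b$ uniformly and then independent signs $z_j$ with means $c_{bj}$. Then
$$Q_1(w_v)=\tfrac12+50\varepsilon\,d(v,\theta),$$
where $d$ is normalized Hamming distance.

In either version, $Q_1(w)=\sup_q[m_1(q)+\langle w,q\rangle]$. A solution to Problem 1 thus estimates every $Q_1(w_v)$ within $\varepsilon$. Minimizing the estimate gives $\hat v$ with $d(\hat v,\theta)\le1/25$. Allowing for failure, $\mathbb E\,d(\hat v,\theta)\le0.29$.

Flipping $\theta_{ij}$ contributes divergence at most $4\gamma^2$ per call at $(i,j)$. For uniform $\theta$, Assouad's argument with the chain rule and Pinsker's inequality gives
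$$\mathbb E\,d(\hat v,\theta)\ge\tfrac12\Big(1-\sqrt{2\gamma^2N/(J\ell)}\Big).$$
Hence $N\ge cJ\ell/\varepsilon^2$. ∎

### D. Proof of Lemma 3

Gaussian tail bounds and $M\le e^L$ show that whp, for either sign $\sigma$,
$$\tfrac n2\le\|u_j\|^2\le2n,\qquad\|u\|_\infty\le L,\qquad\theta_t\le L,\qquad|y_t^+(0)|\le L\tag{6}$$
for all $j$ and $t$.

Fix $u$ satisfying the first condition, and set $u_0=v_0=v_{L+1}=\mathbf 1$ and $u_{L+1}=-\mathbf 1$. Write
$$\tilde u_j=(u_j,u_{j+1})/\sqrt n,\qquad\tilde v_j=(v_j,v_{j+1})/\sqrt n,\qquad g_t=\sqrt n\,(\xi_t,\xi_t').$$
The $g_t$ are standard Gaussian, and $\|\tilde u_j\|\le2$. Let $\hat\phi_j(x)$ be the average of $(|\langle g_t,x\rangle|-|\langle g_t,\tilde u_j\rangle|)_+$ over link $j$, and let $\phi_j(x)$ be its expectation. Then $\Phi(v)$ is the average of the $L+1$ nonnegative numbers $\hat\phi_j(\tilde v_j)$.

*Step 1: one link.* Write $x=\lambda\tilde u_j+x^\perp$ with $x^\perp\perp\tilde u_j$ and $\|x^\perp\|=r$. Given $z=\langle g_t,\tilde u_j\rangle$, we have $\langle g_t,x\rangle=\lambda z+rZ$ with $Z$ standard Gaussian. The map $s\mapsto\mathbb E_Z(|s+rZ|-|z|)_+$ is even and convex, so it is minimized at zero. Therefore
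$$\phi_j(x)\ge\tfrac r2\,\mathbb P(|Z|\ge1)\,\mathbb P(|z|\le r/2)\ge c\,r\min\{r,1\}.$$

*Step 2: sampling error.* Each summand equals $\sum_\pm(\pm\langle g_t,x\rangle-\theta_t)_+$. Apply (4) to the vectors $(\pm g_t,-\theta_t)$ and the parameter $(x,1)/(1+\|x\|)$. This gives
$$\mathbb E\sup_x\frac{|\hat\phi_j(x)-\phi_j(x)|}{1+\|x\|}\le CL^{-7/2}.$$
By Markov's inequality and a union bound, whp all $L+1$ suprema are at most $L^{-9/4}$.

*Step 3: the chain.* Given any $v$, decompose each $\tilde v_j$ as in Step 1, with parameters $\lambda_j,r_j$. Put $r=\max_jr_j$.

For $1\le j\le L$, both $\lambda_{j-1}u_j$ and $\lambda_ju_j$ are within $r\sqrt n$ of $v_j$. Hence $|\lambda_j-\lambda_{j-1}|\le3r$. The two ends give $|\lambda_0-1|\le r$ and $|\lambda_L+1|\le r$. It follows that
$$r\ge\frac1{2L},\qquad|\lambda_j|\le6Lr,\qquad1+\|\tilde v_j\|\le15Lr.$$
On a link with $r_j=r$, Steps 1 and 2 give, for large $L$,
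$$\hat\phi_j(\tilde v_j)\ge\frac{cr}{2L}-15L^{-5/4}r\ge\frac{c}{8L^2}.$$
Dividing by $L+1$ proves the lemma. ∎

### E. Proof of Lemma 4

Fix the vectors $\xi_t,\xi_t'$ and a set $S$ of at most $B$ indices. Let $p^S_\sigma$ be the density of $(\theta_t)_{t\in S}$. We show that whp over these vectors, simultaneously for all such $S$,
$$|\ln p^S_+(\theta)-\ln p^S_-(\theta)|\le2^{-L/4}\qquad\text{for all }\theta\in(0,L]^S.\tag{7}$$

This implies the lemma. Fix the algorithm's randomness and assume it reads exactly $B$ distinct indices. Its sequence of answers determines $S$, and the density of that sequence is the corresponding $p_\sigma^S$. Now apply (7), noting by (6) that an answer exceeds $L$ with probability $o(1)$.

*Step 1: splitting the covariance.* The vector $(y_t^\sigma(u))_{t\in S}$ is Gaussian with mean $b+\sigma b'$, where $b$ is supported on link $0$ and $b'$ on link $L$. By (6), whp $\|b\|,\|b'\|\le L\sqrt B$ for all $S$.

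Its covariance is $\Sigma=\sum_{j=1}^L\Sigma_j$. Here $\Sigma_j$ is the Gram matrix of the vectors that multiply $u_j$, supported on links $j-1$ and $j$.

For $B'\le n$, a $B'\times n$ matrix with independent $N(0,1/n)$ entries has all singular values within $\sqrt{B'/n}+x$ of one, except with probability $2e^{-nx^2/2}$ [25]. Put $\rho=L^{-3}$ and $x=\rho/10$. There are at most $LM^B\le Le^{n/L^7}$ pairs $(j,S)$, whereas $nx^2/2=n/(200L^6)$. So whp every $\Sigma_j$ is within $\rho/2$ in operator norm of the identity on its support.

Matrices $\Sigma_j$ whose indices have equal parity have disjoint supports. Hence $\|\Sigma-\Lambda\|\le\rho$ for a diagonal $\Lambda$ with entries in $\{1,2\}$.

Put $A=\Sigma-\Lambda+\rho I$. Then $0\preceq A\preceq2\rho I$, and $A$ connects only equal or adjacent links. With $G=A^{1/2}$, our Gaussian vector has the law of
$$b+\sigma b'+Gg+\eta.$$
Here $g$ is standard Gaussian, and the $\eta_t$ are independent centered Gaussians, independent of $g$, with variances $\lambda_t=\Lambda_{tt}-\rho\ge1/2$.

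*Step 2: interpolation.* As a function of $z$, the log-density of $|z+\eta_t|$ at $\theta_t$ is
$$h_t(z)=\text{const}-\frac{z^2}{2\lambda_t}+\ln\cosh\frac{\theta_tz}{\lambda_t}.$$
It is even, and $|h_t''|\le\kappa:=4L^2$. For large $L$, we have $\kappa\|A\|\le1/2$. Define
$$F_\sigma(\omega)=\ln\mathbb E\exp\sum_th_t\big((\omega b+\sigma b'+Gg)_t\big).$$
Then $\ln p_\sigma^S(\theta)=F_\sigma(1)$, and evenness gives $F_\sigma(-1)=F_{-\sigma}(1)$. Consequently,
$$F_+(1)-F_-(1)=\tfrac12\int_{-1}^1\big(F_+'(\omega)-F_-'(\omega)\big)\,d\omega.\tag{8}$$

Fix $\omega$. Let $\mu_\sigma$ have density proportional to $e^{-U_\sigma}$, where
$$U_\sigma(g)=\tfrac12\|g\|^2-\sum_th_t\big((\omega b+\sigma b'+Gg)_t\big).$$
Then $F_\sigma'(\omega)=\mathbb E_{\mu_\sigma}f$ with
$$f(g)=\sum_{t\in S\,\cap\,\text{link }0}b_t\,h_t'\big(\omega b_t+(Gg)_t\big).$$
The function $f$ does not depend on $\sigma$, because $b'$ vanishes on link $0$.

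*Step 3: decay along the chain.* The Hessian of $U_\sigma$ lies between $\frac12I$ and $\frac32I$. The Langevin diffusion
$$dg^\sigma=-\nabla U_\sigma(g^\sigma)\,d\tau+\sqrt2\,d\mathcal B$$
therefore converges to $\mu_\sigma$ in Wasserstein distance. Start both diffusions at zero and drive them with the same Brownian motion $\mathcal B$.

By the mean value theorem, $z=G(g^+-g^-)$ satisfies $\dot z=-z+AE(\tau)(z+2b')$, where $E(\tau)$ is diagonal with norm at most $\kappa$. Thus
$$z(\tau)=\int_0^\tau e^{-(\tau-s)}AE(s)\,\big(z(s)+2b'\big)\,ds.$$

On any finite time interval $[0,\tau_0]$, let $Z_j$ be the supremum of the norm of $z$ restricted to links $0,\dots,j$. The integral formula gives $Z_L\le\frac12(Z_L+2\|b'\|)$, so $Z_L\le2\|b'\|$.

For $j\le L-2$, the rows of $A$ in links $0,\dots,j$ involve only links $0,\dots,j+1$, where $b'$ vanishes. Hence $Z_j\le Z_{j+1}/2$. Iterating gives $Z_0\le2^{2-L}\|b'\|$.

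At every time, therefore,
$$|f(g^+)-f(g^-)|\le\kappa\|b\|Z_0\le16L^4B\,2^{-L}\le2^{-L/4}.$$
Since $f$ is Lipschitz, the same bound holds for $|F_+'(\omega)-F_-'(\omega)|$. Now (8) gives (7). ∎

### F. Proof of Theorem 4

*Step 1: parameters.* Let $L=\max\{L_0,\lceil2\log_2D_\varepsilon\rceil\}$ for a large absolute constant $L_0$. If $\min\{D,\varepsilon^{-2}\}<L^{23}$, the theorem follows from (5). Otherwise set
$$J=\Big\lfloor\frac{\min\{D,\varepsilon^{-2}\}}{L^{15}}\Big\rfloor,\qquad\ell=\Big\lceil\frac{\ln(1+\varepsilon^2D)}L\Big\rceil,\qquad n=J\ell,\qquad\gamma=8\varepsilon L^4.$$
Considering $D\le\varepsilon^{-2}$ and $D>\varepsilon^{-2}$ separately gives
$$\max\{L^8,\,D_\varepsilon/(2L^{16})\}\le n\le D_\varepsilon\le2^{L/2}.$$
Also, $2\gamma L^3\sqrt J\le16/\sqrt L\le1$.

*Step 2: the tree.* Divide the $nL$ coordinates of $v$ into $JL$ pieces of length $\ell$. Let $\mathcal G=L^{-5}\mathbb Z\cap[-L,L]$. A *candidate* is a vector supported on one piece, with entries in $JL\cdot\mathcal G$. The number of candidates is at most
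$$JL(3L^6)^\ell\le3JL^7e^{L(\ell-1)}\le3JL^7(1+\varepsilon^2D)\le D.$$

Call a candidate $v$ *admissible* if $\gamma|y_t^+(v)|\le1$ for all $t$. By (6), zero is admissible whp. List the admissible candidates, with repetition, as $v^1,\dots,v^D$. This list depends only on the $\xi_t,\xi_t'$.

Root action 1 leads to a uniform node $(t,o,e)$, with $t\in[M]$, $o=\pm1$, and a copy label $e\in[\lceil1/\varepsilon\rceil]$. There the action *skip* pays $1/2$ in every objective. The action *take* pays
$$\tfrac12+\tfrac14\big(o\,\gamma\,y_t^+(v^i)+\zeta\big)\in[0,1]$$
in objective $i$, where $\zeta$ is one fresh sign with mean $-\gamma\min\{\theta_t,L\}$. Root action 2 is the constant action of Appendix C, with $z=1/2+\varepsilon$.

Since $y_t^+$ is affine, on the event (6) we obtain
$$Q_1(w)=\tfrac12+\varepsilon L^4\,\Phi\Big(\sum_iw_iv^i\Big).\tag{9}$$

*Step 3: if $\sigma=-1$, the tree is high whp.* Lemma 3, (1) and (9) give $m_1(0)\ge\frac12+cL\varepsilon\ge\frac12+12\varepsilon$. For each $(t,o)$, a deterministic plan can reproduce any probability of *take* within $\varepsilon$ by choosing the number of copies at which it takes. Hence $m_1^{\det}(0)\ge z+10\varepsilon$.

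*Step 4: if $\sigma=+1$, the tree is low whp.* Condition on $u$ with $\|u\|_\infty\le L$, and round its coordinates to $\mathcal G$ to obtain $\bar u$. Each difference $y_t^+(\bar u)-y_t^+(u)$ is centered Gaussian with variance at most $L^{-10}$. Whp all of them have absolute value at most $L^{-4}$, so $\Phi(\bar u)\le L^{-4}$.

The vector $\bar u$ is the average of $JL$ candidates, each obtained by restricting $JL\bar u$ to one piece. For such a candidate $v$, the difference $y_t^+(v)-y_t^+(0)$ is centered Gaussian with variance at most $(JL)^2\ell L^2/n=JL^4$.

There are at most $e^{2L}$ pairs $(v,t)$, so whp they all satisfy $|y_t^+(v)|\le2L^3\sqrt J\le1/\gamma$. These candidates are therefore admissible, and (9) gives $m_1(0)\le\frac12+\varepsilon=z$.

*Step 5: simulating the planner with $B$ exact reads.* Given the $\xi_t,\xi_t'$, only the signs $\zeta$ have unknown distributions. Put
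$$T=\big\lfloor(B/(100M\gamma L))^2\big\rfloor.$$
For each $t$, consider the stream of signs used by successive *take* calls at nodes $(t,\cdot,\cdot)$. Let $P_\vartheta$ be the law of its first $T$ signs when $\min\{\theta_t,L\}=\vartheta$.

The probability of each sign sequence is log-concave in $\vartheta$. Hence $P_\vartheta\ge\min\{P_0,P_L\}$ pointwise for every $\vartheta\in[0,L]$. This common part has mass $1-p$, where Pinsker's inequality gives
$$p=\operatorname{TV}(P_0,P_L)\le\gamma L\sqrt T\le B/(100M).$$

We can thus generate the first $T$ signs exactly while reading $\theta_t$ only with probability $p$. With probability $1-p$ we sample from the normalized common part. Otherwise we read $\theta_t$ and sample from the normalized remainder. By Markov's inequality, the total number of these reads exceeds $B/2$ with probability at most $1/50$.

If the planner needs more than $T$ signs from stream $t$, we read $\theta_t$ and generate them directly. If $N\le B(T+1)/2$, this happens for at most $B/2$ indices. Such a planner can therefore be simulated with $B$ reads, aborting with probability at most $1/50$.

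By Steps 3 and 4, the simulation then has acceptance probabilities under the two signs that differ by at least $\frac12-\frac2{50}-o(1)$. For large $L_0$, this contradicts Lemma 4. Using $B\ge n/(2L^8)$ and $M\le2nL^8$, we conclude that
$$N>\frac{B(T+1)}2\ge\frac{cB^3}{M^2\gamma^2L^2}\ge\frac{cn}{\varepsilon^2L^{50}}\ge\frac{cD_\varepsilon}{\varepsilon^2L^{66}}.\qquad∎$$
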